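# The Minimax Cost of Visual Search from Pairwise Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for targets among $n$ candidates can be shortened if similar candidates tend to share an identity. We determine by how much, for every scene. The recognizer is error-free, and all that is known is an upper bound on the probability that each pair differs in identity and, optionally, on the probability that each candidate is a target.

The main result concerns a search that must decide when to stop. It pays 1 for each distractor it examines and a given penalty, at least 1, for each target it misses. We define a linear program with value $\Lambda$ and prove that the minimax expected cost lies between $\Lambda/8$ and $28\Lambda$. The program has exponential size. Given independent training labelings of the same candidates, cost $28\Lambda+\varepsilon$ under the training distribution is attained in time polynomial in $n$, the total penalty and $1/\varepsilon$.

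For deterministic algorithms the minimax cost is exactly a facility location optimum. It can exceed $\Lambda$ by a factor of order $\log n$, and by no more.

When the search need not stop by itself, one spanning tree formula gives, within a factor 4, the minimax number of distractors examined before the first target and before the last.

## 1. Introduction

Recognizing an object is expensive, and a scene usually offers many sub-images to recognize. Avraham and Lindenbaum [AL03] proposed to order these candidates by their similarity to one another, so that each answer of the recognizer also informs the search about others. They sought an efficient search and a measure of how hard a given scene is.

In their deterministic model, a covering number provides such a measure for finding the first target. Their stochastic model, in which the identities are correlated random variables, handles many targets and tolerates a distractor that resembles a target. For this model they gave a greedy algorithm based on linear estimation, but no bounds. They asked how long it takes to find the first target, half of the targets and all of them, in part so that a search could be stopped early.

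We answer these questions in the minimax sense, reading the covariance as a guarantee that candidates are *at least* that correlated. If the pairwise disagreement probabilities are known from both sides to a fixed relative precision, the answers change only by a constant factor (section 3.4). No assumption is made on higher-order statistics, on the dimension of the feature space, or on the number and shape of the target clusters.

Stopping is the harder problem. Suppose that examining a distractor costs 1 and missing a target costs at least 1. We introduce the *hiding capacity* $\Lambda$ of a scene. It measures how much penalty can be spread over plausible groups of targets so that no single query exposes more than one unit. Theorem 4.1 shows that the best cost that a randomized adaptive algorithm can guarantee is between $\Lambda/8$ and $28\Lambda$.

The algorithm examines a random set of seeds and spreads from each target found along a random graph. Choosing seeds and edges independently does not work, because a large group that is almost unrelated to the rest of the scene must almost never be overlooked. The main step of the proof is a dependent choice of seeds that achieves this at only a constant-factor cost.

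Randomization can change the number of queries greatly. For arbitrarily small fixed $\epsilon>0$, there are scenes in which our algorithm wastes $O(n^\epsilon)$ queries and misses $O(n^\epsilon)$ targets, while every deterministic algorithm with the same guarantee on misses wastes $n^{1-o(1)}$ queries.

Section 2 reviews earlier work and section 3 sets up the model. Section 4 proves the main theorem. Section 5 treats deterministic algorithms, and section 6 builds the randomized algorithm from training examples. Section 7 treats the time to the first and the last target.

## 2. Related Work

Duncan and Humphreys [DH89] argued that the difficulty of human search depends on the similarity between targets and distractors and on the similarity among distractors. Avraham and Lindenbaum [AL03] expressed both factors through a metric cover and gave a farthest-neighbor algorithm, FLNN, that meets the resulting bound. Avraham, Yeshurun and Lindenbaum [AYL08] adapted these models to predict human performance.

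Garnett et al. [GKX+12] study *active search*, in which a fully specified Bayesian model is used to collect many targets within a budget. Sabato, Sarwate and Srebro [SSS13] study *auditing*, in which only negative answers are charged. Devale, Phillips and Ramaswami [DPR26] study *self-directed apple tasting*, which counts false alarms and misses as we do, and bound the mistakes for a hypothesis class through quantities such as its VC dimension. Our prior knowledge is instead a table of pairwise probabilities.

Jiang and Rostamizadeh [JR21] seek all positive points in an i.i.d. sample from $\mathbb R^D$. Under density and regularity assumptions, they obtain excess cost $\tilde O(n^{(D-1)/D})$ by sampling at random and then examining points close to known positives. Our algorithm has the same two stages. The new ingredients are the choice of seeds and neighbors for an arbitrary scene, and a matching lower bound for that same scene.

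The closest bounds come from label selection on graphs. Guillory and Bilmes [GB09] choose a set $L$ such that every set $B$ avoiding $L$ has cut weight at least $\psi|B|$. The other labels can then be predicted with $O(\text{cut weight}/\psi)$ errors. John, Meierhans and Probst Gutenberg [JMP26] approximate the best $\psi$ for a given size of $L$ within $\tilde O(\log^{1.5}n)$. The sets with $\psi\ge1$ are the 0/1 solutions of our constraints (3), with unit penalties. We show that a fractional solution suffices for search and is optimal up to constants. It can be smaller than every 0/1 solution by a factor of order $n^{1-\epsilon}$ (section 5.2).

Standard tools are credited where they are used.

## 3. Framework

### 3.1. Candidates and queries

Let $X$ be a set of $n$ candidates and $T\subseteq X$ the unknown set of targets. The other candidates are distractors. Examining $x$ reveals whether $x\in T$. Algorithms may be adaptive and randomized.

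We add a virtual candidate $o$, known to be a distractor, and put $X^+=X\cup\{o\}$. For $B\subseteq X$, let $\partial B$ be the set of unordered pairs in $X^+$ with exactly one end in $B$.

### 3.2. A model of inner-scene similarity

A *scene* is a pseudometric $d$ on $X^+$ with values in $[0,1]$. A distribution $P$ of $T$ is *admissible* if
$$P(e\in\partial T)\le d_e\qquad\text{for every pair }e.$$

Thus $d(x,z)$ bounds the probability that $x$ and $z$ differ in identity. The number $d(x,o)$ bounds the probability that $x$ is a target, and can carry top-down information. The triangle inequality is no restriction: replacing any table of bounds by its shortest-path closure leaves the admissible distributions unchanged.

### 3.3. Measures of performance

**Search with stopping.** Each candidate has a penalty $b_x\ge1$. An algorithm that stops after examining the set $Q$ pays
$$\operatorname{cost}=|Q\setminus T|+\sum_{x\in T\setminus Q}b_x .$$
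We call the queries in $Q\setminus T$ *wasted*. Charging for all queries and raising each penalty by 1 would only add $|T|$ to the cost. Define
$$V=\inf_{\text{algorithms}}\ \sup_{P\text{ admissible}}\mathbb E\operatorname{cost},$$
and define $V_{\rm det}$ in the same way for deterministic algorithms.

**Search without stopping.** Here the algorithm eventually examines every candidate. Let $R_{\rm first}$ and $R_{\rm all}$ be the minimax expected numbers of wasted queries before the first target and before the last target is found. Both counts are 0 when $T=\emptyset$.

### 3.4. Relation to the covariance model

In [AL03] each label has mean $\mu$, and two labels have a covariance $\gamma_{xz}$ that decreases with their distance in feature space. This corresponds to
$$d(x,z)=2\big(\mu(1-\mu)-\gamma_{xz}\big),\qquad d(x,o)=\mu .$$
All our upper bounds apply to that model. The lower bounds apply as soon as the pairwise probabilities have some relative uncertainty.

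**Claim 3.1** Suppose that $d_e=P_0(e\in\partial T)$ for a distribution $P_0$ under which all labels have mean $\mu\le\frac12$. Let $0<\eta\le1$. Allow only distributions with all means equal to $\mu$ and with $(1-\eta)d_e\le P(e\in\partial T)\le d_e$. Then each of $V,V_{\rm det},R_{\rm first},R_{\rm all}$ retains at least $\eta/2$ of its value.

**Proof:** Let $P$ be admissible and put $r_x=P(x\in T)\le\mu$. Let $P_1$ be the distribution of $\{x:U<2\mu-r_x\}$, with $U$ uniform on $[0,1]$. It separates $x,z\in X$ with probability $|r_x-r_z|\le d(x,z)$. Hence $(1-\eta)P_0+\frac\eta2(P+P_1)$ is allowed. Under it, the expectation of a nonnegative cost is at least $\eta/2$ times its expectation under $P$. ∎

Some dependence on $\eta$ is necessary; see the end of section 7.

## 4. Stochastic Analysis of Search Performance

### 4.1. Notations

For a vector $v$ and a set $I$ of indices, $v(I)=\sum_{i\in I}v_i$. For weights $c$ on pairs, $\langle c,d\rangle=\sum_ec_ed_e$. For a graph $H$ on $X$, $H[T]$ is the subgraph induced by $T$. The letter $B$ ranges over the nonempty subsets of $X$.

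### 4.2. A measure of search difficulty

A group of candidates is a good hiding place if it can differ from its surroundings without violating the similarity bounds, and if it is not worth the price of a query.

**Definition 4.1** The *hiding capacity* $\Lambda$ is the maximum of $\sum_Bw_B\,b(B)$ over weights $w_B\ge0$ satisfying
$$\sum_{B:\,e\in\partial B}w_B\le d_e\quad\text{for every pair }e,\tag{1}$$
$$\sum_{B\ni x}w_B\,b(B)\le1\quad\text{for every }x\in X.\tag{2}$$

**Definition 4.2** A *plan* consists of weights $y_x\ge0$ on $X$ and $c_e\ge0$ on pairs such that
$$c(\partial B)\ge b(B)\big(1-y(B)\big)\qquad\text{for every }B.\tag{3}$$
Its *value* is $y(X)+\langle c,d\rangle$.

In a plan, every group either receives attention through $y$ or is strongly tied to its surroundings through $c$. The two definitions are dual linear programs, so $\Lambda$ is the least value of a plan.

**Theorem 4.1** For every scene and all penalties $b_x\ge1$,
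$$\Lambda/8\le V\le28\Lambda .$$
More precisely:

1. There is an admissible distribution under which every algorithm has expected cost at least $\Lambda/8$.
2. For every plan $(y,c)$ there is an algorithm whose expected cost on each fixed target set $T$ is at most $6y(X)+28c(\partial T)$.

Part 2 gives $V\le28\Lambda$ because $\mathbb E\,c(\partial T)\le\langle c,d\rangle$ under an admissible distribution. We prove the two parts in turn.

### 4.3. A bound on all search algorithms

**Claim 4.2** Let $w\ge0$ satisfy (2), and put $W=\sum_Bw_Bb(B)$. Make each $B$ *active* independently with probability $w_B/4$, and let $T$ be the union of the active sets. Then every algorithm has expected cost at least $W/8$, and
$$P(e\in\partial T)\le\frac14\sum_{B:\,e\in\partial B}w_B.\tag{4}$$

**Proof:** Since $b(B)\ge|B|\ge1$, condition (2) gives $w_B\le1$ and $P(x\in T)\le\frac14$. Also $\mathbb E|T|\le W/4$. A pair in $\partial T$ lies in $\partial B$ for some active $B$, which gives (4).

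By conditioning on its random choices, we may assume that the algorithm is deterministic. Let $T_B$ be the union of the active sets other than $B$, and let $Q_B$ be the set examined when the target set is $T_B$. Both are independent of whether $B$ is active. The runs on $T$ and on $T_B$ coincide until the first query in $B$. Therefore $Q\cap B=\emptyset$ if and only if $Q_B\cap B=\emptyset$.

If $B$ is active and $Q_B\cap B=\emptyset$, all of $B\setminus T_B$ is missed. These sets are disjoint for distinct active $B$. Hence
$$\begin{aligned}
\mathbb E\,b(T\setminus Q)&\ge\sum_B\frac{w_B}4\,\mathbb E\big[b(B\setminus T_B)\mathbf 1\{Q_B\cap B=\emptyset\}\big]\\
&\ge\sum_B\frac{w_Bb(B)}4\Big(\frac34-P(Q\cap B\ne\emptyset)\Big)\\
&\ge\frac14\Big(\frac34W-\mathbb E|Q|\Big).
\end{aligned}$$
The last step uses $P(Q\cap B\ne\emptyset)\le\mathbb E|Q\cap B|$ and (2). Substituting $\mathbb E|Q|\le\mathbb E|Q\setminus T|+W/4$ gives
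$$\mathbb E\,b(T\setminus Q)+\tfrac14\mathbb E|Q\setminus T|\ge W/8.\qquad∎$$

For an optimal $w$, (1) and (4) show that this distribution is admissible. This proves part 1.

### 4.4. A search algorithm and its performance

**SAS (Seed And Spread):** Draw a set $S\subseteq X$ of seeds and, independently, a graph $H$ on $X$. Examine the seeds. Whenever a target is found, examine its unexamined neighbors in $H$. Stop when none remain.

SAS wastes at most $|S|+|H\cap\partial T|$ queries. It misses exactly those components of $H[T]$ that contain no seed. We choose $S$ so that groups with small boundary are rarely overlooked, and $H$ so that the components of $H[T]$ have small total boundary.

#### 4.4.1 Choosing the seeds

Independent sampling at rates $y$ overlooks a group with $y(B)=1$ with probability $1/e$, even if $c(\partial B)=0$ and $b(B)$ is huge. We repair this by forcing one more seed into each of a few disjoint sets.

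A *family* $\mathcal A$ is a collection of disjoint nonempty subsets of $X$, not necessarily covering $X$. It is *heavy* if $y(A)\ge\frac12$ for all $A\in\mathcal A$. Given $y$ and $\mathcal A$, form $S$ by the following independent choices:

- Include each $x\in X$ with probability $1-e^{-y_x}$.
- From each $A\in\mathcal A$, include one point, choosing $x$ with probability $b_x/b(A)$.

We select the family by local improvement, as in expander decompositions [OT14]. The potential we use is
$$h(A)=\tfrac12e^{-y(A)},\qquad \phi(A)=h(A)b(A)-c(\partial A),\qquad\Phi(\mathcal A)=\sum_{A\in\mathcal A}\phi(A).$$
Each set $B$ defines two moves, in which empty sets are discarded:

- *Insert:* replace every $A$ by $A\setminus B$, and add $B$.
- *Split:* replace every $A$ by $A\cap B$ and $A\setminus B$.

Let $g(B)$ be the larger of the two resulting increases in $\Phi$, or 0 if neither move increases it.

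**Claim 4.3** Let $y,c\ge0$ and let $\mathcal A$ be heavy. Then $\mathbb E|S|\le3y(X)$, and for every $B$,
$$b(B)\,P(S\cap B=\emptyset)\le12c(\partial B)+6g(B).$$

**Proof:** The first statement follows from $|\mathcal A|\le2y(X)$.

Fix $B$. For $A\in\mathcal A$, let $c_A$ be the weight of the pairs between $A\cap B$ and $A\setminus B$, and let
$$m_A=\min\{b(A\cap B),\,b(A\setminus B)\}.$$
The sets $A$ are disjoint, so $\sum_Ac_A\le c(\partial B)$.

Consider the insert move. We have $h(A\setminus B)\ge h(A)$ and $c(\partial(A\setminus B))\le c(\partial A)+c_A$. So
$$\phi(A\setminus B)-\phi(A)\ge-h(A)b(A\cap B)-c_A.$$
Summing over $A$ and adding $\phi(B)$ gives
$$h(B)b(B)\le\sum_Ah(A)b(A\cap B)+2c(\partial B)+g(B).\tag{5}$$

In the split move, the contribution of $A$ changes by
$$h(A)\Big[b(A\cap B)\big(e^{y(A\setminus B)}-1\big)+b(A\setminus B)\big(e^{y(A\cap B)}-1\big)\Big]-2c_A .$$
The bracket is at least $m_Ay(A)\ge m_A/2$. Therefore
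$$\sum_Ah(A)m_A\le4c(\partial B)+2g(B).\tag{6}$$

Let $\pi$ be the probability that none of the points drawn from the sets of $\mathcal A$ lies in $B$. For every $A$ we have $\pi\le b(A\setminus B)/b(A)$, and so $\pi\,b(A\cap B)\le m_A$. Multiplying (5) by $\pi\le1$ and applying (6),
$$\pi h(B)b(B)\le6c(\partial B)+3g(B).$$
Finally, $P(S\cap B=\emptyset)=\pi e^{-y(B)}=2\pi h(B)$. ∎

**Claim 4.4** A nonempty set $A$ with $\phi(A)\ge0$ and $y(A)<\frac12$ violates (3). Consequently, if $(y,c)$ is a plan, a family that maximizes $\Phi$ is heavy and has $g\equiv0$.

**Proof:** Such a set has $c(\partial A)\le b(A)/2<b(A)(1-y(A))$. In a maximizing family every set has $\phi(A)\ge0$, since otherwise it could be deleted, and no move increases $\Phi$. ∎

#### 4.4.2 Choosing the graph

Because $b(B)\ge1$, every plan satisfies
$$y(B)+c(\partial B)\ge1\qquad\text{for every }B.\tag{7}$$
This weaker condition is all that the graph needs.

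We use a theorem of Edmonds [Edm70]. In a graph with edge set $\mathcal E$, let $\operatorname{rk}(J)$ be the size of a largest forest in $J\subseteq\mathcal E$. For any $u\ge0$, the maximum of $z(\mathcal E)$ over convex combinations $z\le u$ of indicator vectors of forests equals
$$\min_{J\subseteq\mathcal E}\big(\operatorname{rk}(J)+u(\mathcal E\setminus J)\big).$$

**Claim 4.5** Suppose that $y,c\ge0$ satisfy (7). There is a random graph $H$ on $X$ such that, for every $T\subseteq X$,
$$\mathbb E|H\cap\partial T|\le10c(\partial T),\qquad \mathbb E\sum_Kc(\partial K)\le\tfrac14y(X)+\tfrac32c(\partial T),$$
where $K$ ranges over the components of $H[T]$.

**Proof:** *A forest.* Apply Edmonds' theorem to the complete graph on $X^+$, with $u=2c$. Suppose that $(X^+,J)$ has $k$ components besides the one containing $o$, so that $\operatorname{rk}(J)=n-k$. Summing (7) over these components gives $k\le y(X)+2c(\mathcal E\setminus J)$. Thus the minimum is at least $n-y(X)$.

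We obtain a random forest $G$ on $X^+$ with $P(e\in G)\le2c_e$. It has $n-|G|$ trees that do not contain $o$, and the expectation of this number is at most $y(X)$.

Each component of $G[T]$ is either one of those trees or contains an end of an edge of $G\cap\partial T$. So the number $N$ of components of $G[T]$ satisfies
$$\mathbb EN\le y(X)+2c(\partial T).$$

*Additional edges.* The next step is a continuous form of the sampling lemma of Karger, Klein and Tarjan [KKT95]. Give each pair $e$ in $X$ an independent exponential clock of rate $8c_e$. Let $H_t$ consist of $G[X]$ and the pairs whose clocks have rung by time $t$, and put $H=H_1$. Then $P(e\in H)\le10c_e$, which gives the first inequality.

Let $Z_t$ be the $c$-weight of the pairs joining different components of $H_t[T]$. Their clocks have not rung, so the number of components drops by one at rate $8Z_t$. It drops at most $N$ times, and $Z_t$ does not increase. Hence
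$$8\,\mathbb EZ_1\le8\int_0^1\mathbb EZ_t\,dt\le\mathbb EN.$$
The second inequality follows from $\sum_Kc(\partial K)=c(\partial T)+2Z_1$. ∎

#### 4.4.3 The cost of SAS

**Claim 4.6** Suppose that $y,c\ge0$ satisfy (7) and that $\mathcal A$ is heavy. On every target set $T$, the expected cost of SAS is at most
$$6y(X)+28c(\partial T)+\mathbb E\min\Big\{b(X),\ 6\sum_Kg(K)\Big\}.$$

**Proof:** By Claims 4.3 and 4.5, the expected number of wasted queries is at most $3y(X)+10c(\partial T)$.

Since $S$ is independent of $H$, the expected penalty given $H$ is $\sum_Kb(K)P(S\cap K=\emptyset)$. This is at most $b(X)$, and by Claim 4.3 it is also at most $12\sum_Kc(\partial K)+6\sum_Kg(K)$. By Claim 4.5, the expectation of $12\sum_Kc(\partial K)$ is at most $3y(X)+18c(\partial T)$. ∎

For a plan and a family maximizing $\Phi$, the last term vanishes by Claim 4.4. This completes the proof of Theorem 4.1.

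### 4.5. Two consequences

**Wasted queries against misses.** Let all penalties equal $\beta\ge1$, and write $\Lambda(\beta)$ for the hiding capacity. In expectation, SAS wastes at most $28\Lambda(\beta)$ queries and misses at most $28\Lambda(\beta)/\beta$ targets. No algorithm guarantees both fewer than $\Lambda(\beta)/16$ wasted queries and fewer than $\Lambda(\beta)/(16\beta)$ misses. Varying $\beta$ thus traces the optimal trade-off, up to constants, in the range where misses do not outnumber wasted queries.

**Search on a graph.** The theorem also has a form with no distribution on $T$. For a weighted similarity graph $c$, let $\kappa(c)$ be the least $y(X)$ for which $(y,c)$ is a plan.

**Corollary 4.7** Some algorithm has expected cost at most $6\kappa(c)+28c(\partial T)$ on every $T$. If an algorithm has expected cost at most $a+\frac12c(\partial T)$ on every $T$, then $a\ge\kappa(c)/8$.

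**Proof:** The first statement is part 2 of Theorem 4.1. By duality, $\kappa(c)$ is the maximum of $\sum_Bw_B\big(b(B)-c(\partial B)\big)$ over $w\ge0$ satisfying (2). For a maximizer, Claim 4.2 gives $W/8\le a+\frac18\sum_Bw_Bc(\partial B)$. ∎

## 5. Deterministic Search Algorithms

The algorithms of [AL03] are deterministic once the first candidate, the tie-breaking and a deterministic stopping rule are fixed. For all deterministic algorithms, the right measure is a soft version of the cover size.

### 5.1. The exact minimax cost

**Definition 5.1** The *facility location cost* of the scene is
$$F=\min_{S\subseteq X}\Big(|S|+\sum_{x\in X}b_x\,d(x,S\cup\{o\})\Big).$$

**Theorem 5.1** For every scene and all penalties $b_x\ge1$, we have $V_{\rm det}=F$ and $F\le108(1+\ln n)\Lambda$.

**Proof:** *The bound $V_{\rm det}\ge F$.* Let $S$ be the set that the algorithm examines when every answer is negative. Put $f(x)=d(x,S\cup\{o\})$ and $T=\{x:f(x)>U\}$, with $U$ uniform on $[0,1]$. This distribution is admissible because $f$ is 1-Lipschitz and $f(o)=0$. Since $T\cap S=\emptyset$, the algorithm wastes $|S|$ queries and misses every target. Its expected penalty is $\sum_xb_xf(x)$.

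*The bound $V_{\rm det}\le F$.* Assign each $x\notin S$ to a nearest point $s(x)\in S\cup\{o\}$. Examine $S$, and then each $x$ for which $s(x)$ is a target. A candidate $x\notin S$ contributes to the cost only if its identity differs from that of $s(x)$, and then it contributes at most $b_x$.

*Comparison with $\Lambda$.* We combine the filtering of Lin and Vitter [LV92] with the random partitions of Calinescu, Karloff and Rabani [CKR04]. Let $(y,c)$ be an optimal plan. For $x\in X^+$, let $r_x$ be the least radius at which the closed ball around $x$ contains $o$ or has $y$-weight at least $\frac12$. The function $r$ is 1-Lipschitz.

Go through the points with $r_x<d(x,o)$ in increasing order of $r_x$. Put $x$ in $S$ if its ball is disjoint from the balls already chosen. Then $|S|\le2y(X)$, and $d(x,S\cup\{o\})\le2r_x$ for all $x$. It remains to show that
$$\sum_xb_xr_x\le54(1+\ln n)\langle c,d\rangle.\tag{8}$$

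Call $z$ a *center* if $r_z>0$. Order the centers at random and draw $U$ uniformly from $[\frac14,\frac12]$. A center $z$ *captures* $x$ if $d(z,x)\le Ur_z$. Let $B_z$ be the set of points first captured by $z$. Every point with $r_x>0$ is captured, and $o$ is not.

We have $y(B_z)<\frac12$, so (3) gives $b(B_z)\le2c(\partial B_z)$. Also $r_z/2\le r_x\le3r_z/2$ for $x\in B_z$. Therefore
$$\sum_xb_xr_x\le3\sum_ec_e\sum_{z:\,e\in\partial B_z}r_z.$$

Fix $e=\{u,v\}$. The inner sum is nonzero only if the first center $z^*$ to capture an end of $e$ captures exactly one end, say $u$. If $v\in B_{z'}$, then $r_{z'}\le2r_v\le3r_{z^*}+2d_e$. So the inner sum is then at most $4r_{z^*}+2d_e$.

Sort the centers by $\min\{d(z,u),d(z,v)\}/r_z$. The $j$-th center $z$ captures exactly one end with probability at most $4d_e/r_z$. For such a $U$, the preceding $j-1$ centers also capture an end, so $z=z^*$ with conditional probability at most $1/j$. The inner sum thus has expectation at most $16(1+\ln n)d_e+2d_e$. This gives (8). ∎

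### 5.2. Illustration: binary feature vectors

Let $X=\{0,1\}^m$, so $n=2^m$, and let all penalties be 1. Fix a rational $\epsilon\in(0,\frac12]$, and take $m$ large with $\epsilon m$ an integer. Put $k=n^\epsilon$ and $\sigma=k/n$.

We use the exponential covariance of [AL03], with mean $\frac12$ and a scaled Hamming distance:
$$d(x,z)=\tfrac12\big(1-e^{-2\sigma|x-z|}\big),\qquad d(x,o)=\tfrac12.$$
These values are realized by a fair random bit plus the parity of a random set of coordinates, each included independently with probability $(1-e^{-2\sigma})/2$. For large $m$ we have $2\sigma m\le1$, and hence $\sigma|x-z|/2\le d(x,z)\le\sigma|x-z|$.

**Randomized search.** Take $y_x=k/n$, and $c_e=1/(\epsilon m)$ on the edges of the cube and 0 elsewhere. By the edge-isoperimetric inequality [Har64], at least $|B|\log_2(n/|B|)$ cube edges leave $B$. So $c(\partial B)\ge|B|$ if $|B|\le n/k$, and otherwise $y(B)\ge1$. This is a plan of value at most $k+k/(2\epsilon)\le k/\epsilon$. The expected number of wasted queries plus misses of SAS is at most $28n^\epsilon/\epsilon$.

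**Deterministic search.** Suppose that a deterministic algorithm guarantees at most $ak$ expected misses, for a constant $a$. By the proof of Theorem 5.1, its set $S$ satisfies $\sum_xd(x,S\cup\{o\})\le a\sigma n$. At least half of the candidates then have $d(x,S\cup\{o\})\le2a\sigma$, and for large $m$ they lie within Hamming distance $4a$ of $S$. So the algorithm wastes
$$|S|\ge\frac{n}{2(m+1)^{4a}}=n^{1-o(1)}$$
queries under the distribution in that proof.

**Tightness of the logarithm.** A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. If $|S|\le mk$, then for large $m$ half of the cube is farther than $m/10$ from $S$. Hence $F\ge mk/40\ge\epsilon\Lambda\log_2n/40$.

Finally, for the weights $c$ above, a 0/1 plan with support $L$ must satisfy $n-|L|\le|L|/\epsilon$, by (3) applied to $X\setminus L$. It has $\Omega(\epsilon n)$ points, whereas $\kappa(c)\le n^\epsilon$.

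## 6. Building the Algorithm from Examples

The constraints (3) say that small sets expand, and approximating such conditions is conjectured to be hard [RS10]. Claim 4.6, however, requires $g$ to be small only on components that actually occur. We can exploit this when labeled examples are available, as when one image collection is searched for many categories.

**Theorem 6.1** Let $0<\varepsilon,\delta<1$. Suppose we are given $d$, penalties $b_x\ge1$, and independent samples of $T$ from an admissible distribution $P$. With probability at least $1-\delta$, we can construct parameters $(y,c,\mathcal A)$ for which SAS has expected cost at most $28\Lambda+\varepsilon$ under $P$. The construction and the search take time polynomial in the input length, $b(X)$, $1/\varepsilon$ and $\log(1/\delta)$, counting arithmetic operations and exponentials at unit cost.

**Proof:** We use the round-or-cut method of Carr, Fleischer, Leung and Phillips [CFLP00]. Put $\alpha=\varepsilon/(24n)$ and $p=\varepsilon/(4b(X))$. The following *test* takes any $y,c\ge0$, and either accepts or returns a violated constraint (3).

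1. Check (7) by a minimum cut computation, after adding $y_x$ to the weight of $\{x,o\}$. A set violating (7) also violates (3); if there is one, return it. Otherwise start with $\mathcal A=\emptyset$.
2. Draw a fresh sample $T$ and a fresh graph $H$ from Claim 4.5. The forest distribution can be computed in polynomial time [GLS88]. Call the trial *bad* if some component $K$ of $H[T]$ has $g(K)>\alpha$.
3. After a bad trial, make the better move for $K$ and delete all sets with $\phi<0$. If a remaining set has $y(A)<\frac12$, return it; it violates (3) by Claim 4.4.
4. Accept after $\ell$ consecutive trials that are not bad. Until then, return to step 2.

Each bad trial raises $\Phi$ by more than $\alpha$, and $0\le\Phi\le b(X)/2$. So a test has at most $b(X)/(2\alpha)$ bad trials.

An accepted family is heavy. Call it *reliable* if a trial is bad for it with probability at most $p$. For a reliable family, Claim 4.6 bounds the expected cost under $P$ by
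$$6y(X)+28\langle c,d\rangle+6n\alpha+p\,b(X)\le28\big(y(X)+\langle c,d\rangle\big)+\varepsilon/2.\tag{9}$$

Let $\xi=\varepsilon/112$, and let $D$ be the number of coordinates of $(y,c)$. For $\lambda=\xi,2\xi,\dots$, run the ellipsoid method [GLS88] on the plans of value at most $\lambda$ with coordinates in $[0,2b(X)]$. Check the value and coordinate constraints directly, and use the test as the separation routine for (3). Stop at the first acceptance. Move to the next $\lambda$ when the volume falls below $(\xi/D)^D$, which takes polynomially many steps.

Truncating $y$ at 1 and $c$ at $b(X)$ preserves (3), and so does increasing any coordinate. For $\lambda\ge\Lambda+\xi$, the region therefore contains a cube of side $\xi/D$. Every returned constraint is valid for all plans, so this cube is never cut. Thus an acceptance occurs with $\lambda\le\Lambda+2\xi$. Since $\Lambda\le n$, only polynomially many values of $\lambda$ are tried.

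The total number of families tested has a polynomial bound $q$ that does not depend on $\ell$. Each unreliable family is accepted with probability at most $e^{-p\ell}$. Take $\ell=\lceil p^{-1}\ln(q/\delta)\rceil$. Then the output is reliable with probability at least $1-\delta$, and (9) is at most $28\Lambda+\varepsilon$. ∎

## 7. The First Target and the Last

We turn to search without stopping. Take a minimum spanning tree of $(X^+,d)$, with edges $e_1,\dots,e_n$ of lengths $t_1\ge\dots\ge t_n$.

**Definition 7.1** Let $\tau_k=\sum_{i>k}t_i$ and $M=\sum_{k\ge1}\min\{1,\tau_k\}$.

**Theorem 7.1** For every scene,
$$M/4\le R_{\rm first}\le R_{\rm all}\le M.$$
The upper bound is attained by a deterministic algorithm with running time $O(n^2)$.

In terms of minimax wasted queries, finding one target, half of the targets or all of them is therefore equally hard, within a factor 4.

**Proof:** *Lower bound.* We use the moats of the primal-dual method for trees [GW95]. A *group at level $r$* is a component, not containing $o$, of the graph of pairs of length at most $r$. There are $N(r)=|\{i:t_i>r\}|$ such groups. Choose $\rho$ with $\int_0^\rho N=2$, or $\rho=\infty$ if there is none.

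Let $T=B$ with probability equal to half the length of the set of levels $r<\rho$ at which $B$ is a group. With the remaining probability let $T=\emptyset$. A pair $e$ lies on the boundary of at most two groups at each level, and only at levels below $d_e$. So this distribution is admissible.

Condition on the algorithm's random choices. Until it finds a target, it follows a fixed order. If $T$ is the $i$-th group of a given level that this order meets, at least $i-1$ queries are wasted. Hence
$$R_{\rm first}\ge J/2,\qquad\text{where }J=\int_0^\rho\binom{N(r)}2dr.$$

Now $\tau_k=\int_0^\infty(N-k)_+$ and $\sum_{k\ge1}(N-k)_+=\binom N2$. If $\rho=\infty$, this gives $M\le J$. Otherwise put $k_0=N(\rho)$. For $k\ge k_0$ the integrand vanishes beyond $\rho$, so these terms contribute at most $J$ to $M$. The other terms contribute at most $(k_0-1)_+$. This is also at most $J$, because $\binom N2\ge N(k_0-1)/2$ on $[0,\rho]$. Thus $M\le2J$.

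*Upper bound.* Root the tree at $o$, and let $x_i$ be the end of $e_i$ farther from the root. If a known target has an unexamined child, examine that child. Otherwise examine the unexamined $x_i$ of least index.

Let $T\ne\emptyset$ and let $I$ be the largest $i$ with $e_i\in\partial T$. Each component of $T$ in the tree has its top vertex among $x_1,\dots,x_I$. So, while a target remains to be found, the second rule chooses only from this list. A distractor $x_i$ chosen by the first rule has $e_i\in\partial T$, and is also on the list. The list contains a target, so at most $I-1$ queries are wasted. With $I=0$ for $T=\emptyset$,
$$\mathbb E(I-1)_+=\sum_{k\ge1}P(I>k)\le\sum_{k\ge1}\min\{1,\tau_k\}.\qquad∎$$

**Note.** Let $n\ge2$, $X=\{1,\dots,n\}$, $d(i,j)=|i-j|/n$ and $d(i,o)=\frac12$. Then $M=(n-1)/2$. If all the bounds hold with equality, the expected number of label changes along the line equals the probability that its two ends differ. So there is at most one change, and scanning inward from both ends finds every target with at most two wasted queries. This is why Claim 3.1 needs $\eta>0$.

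## 8. Discussion

Under pairwise similarity bounds, the difficulty of a scene depends on what the search is asked to do. The time needed to reach the targets is governed by a minimum spanning tree. The cost of a search that also decides when to stop is governed by the hiding capacity. A covering quantity is exact for deterministic algorithms, which must place a query close to most candidates. A randomized algorithm needs only to touch each plausible group of targets, and can then follow the group through the feature space.

The results are theoretical, and we have not tried to optimize the constants. They assume an error-free recognizer with equal query costs and, for stopping, penalties of at least one query. Their lower bounds need not hold when the covariance is known exactly.

The main open question is computational. Without training examples, a constant-factor facility location algorithm and Theorem 5.1 give cost $O(\Lambda\log n)$ in polynomial time. We do not know whether $O(\Lambda)$ can be guaranteed in polynomial time against all admissible distributions at once.
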